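# Double block sampling without mixing conditions: entropy bounds for correctly specified stationary state space models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double block sampler of Awaya and Omori (2018) moves a rolling window by running conditional sequential Monte Carlo with $M$ inner particles over a block of length $K$ at each end. Its weights are known to be valid. We determine when they are also accurate. The model is stationary with positive measurement densities, and the error is a relative entropy averaged over data generated by the model. No mixing, ergodicity or compactness is assumed. With the prior proposal, the forward and backward weights approach their ideal values as $M\to\infty$, uniformly in $K$, if and only if a conditional mutual information between a state and its observation is bounded. We also give explicit rates. For $S$ hidden states without leverage, the error averaged over block lengths is at most $(S-1)/M$ for every transition matrix, which is asymptotically sharp within a factor of two. One pair of particle clouds can serve $r$ shifts of the window at total cost $O(M(K+r))$, and we bound the accumulated weight when the shifts start from a posterior draw. For the realized stochastic volatility model with leverage, with noise scales and correlation in a compact set, the bounds on the inner particle error are uniform in the persistence of volatility.

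*Keywords:* Block sampling; Conditional sequential Monte Carlo; Mutual information; Rolling window estimation; State space model; Weight degeneracy

## 1 Introduction

Parameters of economic time series models tend to drift, so they are often estimated from a window of recent observations. For a nonlinear state space model, a fresh Markov chain Monte Carlo (MCMC) run for every window is expensive. It is cheaper to reweight the draws from the preceding window, provided that the weights do not degenerate.

Awaya and Omori (2018) do this by combining block sampling (Doucet et al. (2006)) with conditional sequential Monte Carlo (SMC; Andrieu et al. (2010)). A forward block introduces the newest observation and a backward block removes the oldest. Their Propositions 4.1 and 4.4 show that the posterior is a marginal of an artificial target, and their Propositions 4.2 and 4.5 show that the incremental weights are unbiased. They split the variance of a weight into an ideal part, which decreases with the block length $K$, and a part due to the $M$ inner particles. The second part is studied only numerically. A long block is useful only if this part stays small as $K$ grows.

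The published bounds of this kind that we know rest on forgetting. Karjalainen et al. (2023) prove time-uniform estimates for the conditional particle filter under strong mixing, and Andrieu et al. (2018) assume uniformly bounded predictive likelihood ratios. Strong mixing fails in both examples of Awaya and Omori. For ordinary particle filters it has been relaxed to ergodicity, drift or local Doeblin conditions (van Handel (2009), Whiteley (2013), Douc et al. (2014), arXiv:2612.36283). The closest work in spirit is Lindsten et al. (2015). They control particle Gibbs under moment conditions and model-generated data, but their number of particles grows faster than the length of the block.

This paper shows that, for a stationary model with positive measurement densities and on average over its own data, the block weights need no forgetting condition.

1. Theorem 4.1 gives a condition under which the inner particle error vanishes as $M\to\infty$, uniformly in $K$. For the prior proposal the condition is also necessary.
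2. Theorem 4.2 gives rates in terms of a capacity $c_M$ and an information $J$. The error is at most $c_M$ on average over block lengths, and at most $c_M+2\sqrt{Jc_M}$ for each one.
3. Proposition 4.1 extends the validity results of Awaya and Omori from one shift to $r$ shifts with the same clouds. Theorem 4.3 bounds the resulting weight, starting from a posterior draw.

Several ingredients are borrowed. Continuing an inner filter is the device of SMC$^2$ (Chopin et al. (2013)), and Chopin et al. (2015) regenerate that filter by conditional SMC. The recursion in Appendix A.3 is a version of the moment calculations of Cérou et al. (2011) and Andrieu et al. (2018). We close it with envelopes as in Shtarkov (1987) and a switching mixture as in Herbster and Warmuth (1998). Its one-step case is a soft covering bound (Hayashi (2006)). The information inequalities for the ideal weight follow Birch (1962) and Sharan et al. (2018).

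Section 2 sets up the problem and Section 3 describes the sampler. Section 4 states the theory, Section 5 applies it to three models, and Section 6 concludes. Proofs are in the Appendix.

## 2 Rolling estimation in state space models

### 2.1 The model

All variables take values in standard Borel spaces. The parameter $\theta$ has prior $p(\theta)$. Given $\theta$, the process $(\alpha_j,y_j)_{j\in\mathbb Z}$ is stationary. Conditionally on everything generated earlier, $y_j$ has density $g_\theta(y_j\mid\alpha_j)$ and $\alpha_{j+1}$ has distribution $f_\theta(\cdot\mid\alpha_j,y_j)$. The dependence of $f_\theta$ on $y_j$ allows leverage, and $f_\theta$ need not have a density.

Let $p_\theta(d\alpha_j\mid\alpha_{j+1})$ be the reverse transition. We assume that $y_j$ also has a density $g_\theta(y_j\mid\alpha_j,\alpha_{j+1})$ given both states, and that both measurement densities are positive and finite. The target is the posterior $\pi(\theta,\alpha_{s:t}\mid y_{s:t})$, where $L=t-s$ is fixed.

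### 2.2 Forward and backward filters

Fix times $s'<t'$ inside the window, and define

$$
(X_j,Y_j)=(\alpha_{t'+j},\,y_{t'+j})\quad\text{(forward)},\qquad
(X_j,Y_j)=\big((\alpha_{s'-j},\alpha_{s'-j+1}),\,y_{s'-j}\big)\quad\text{(backward)}.
$$

In either case $(X_j,Y_j)$ is stationary given $\theta$, the state moves by a kernel $F(\cdot\mid X_{j-1},Y_{j-1})$, and $Y_j$ has a positive density $G(Y_j\mid X_j)$. We treat the two directions together and attach superscripts $+$ and $-$ when they must be distinguished.

Let $q_\theta(\cdot\mid X_{j-1},Y_{j-1},Y_j)$ be a proposal equivalent to $F$, and put $b=dF/dq_\theta$. The value of $b$ along the true path at time $j$ is $b_j$. The *prior proposal* has $b\equiv1$.

The *ordinary filter* starts from $X_0^m=X_0$ and $V_0^m=1/M$, $m=1,\dots,M$. In layer $j$, each particle independently picks a parent with probabilities $V_{j-1}^{1:M}$, moves by $q_\theta$, and receives the weight $v_j^m=b_j^mG(Y_j\mid X_j^m)$. Set

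$$
\hat p_j=\frac1M\sum_{m}v_j^m,\qquad V_j^m=\frac{v_j^m}{M\hat p_j},\qquad
\hat Z_j=\prod_{i=1}^j\hat p_i,\qquad Z_j=p_\theta(Y_{1:j}\mid X_0,Y_0). \tag{1}
$$

The positions and parents form the *cloud*. Its law given $(\theta,X_0,Y)$ is denoted by $P$. In the *conditional filter*, a given reference path occupies a uniformly chosen position in each layer and keeps its own parents, while the other $M-1$ particles are generated as above. We use the following known identity.

**Lemma 2.1** (Andrieu et al. (2010), Section 4; Awaya and Omori (2018), Lemmas 4.1 and 4.2). *Draw the reference from $p_\theta(X_{1:j}\mid X_0,Y_{0:j})$. Run the conditional filter up to layer $j$ and the ordinary filter afterwards. Then the cloud has law $Q_j=(\hat Z_j/Z_j)P$. Given its first $j$ layers, the reference is the ancestral line of an index drawn with probabilities $V_j^{1:M}$.*

### 2.3 The weight degeneracy problem

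With block length $K$ and $j=K+1$, the weights of Awaya and Omori are $\hat p_j^+$ for an addition and $1/\hat p_j^-$ for a removal. The ideal weights replace $\hat p_j$ by $Z_j/Z_{j-1}$. The discrepancy is

$$
\omega_j=\frac{\hat p_j}{p_\theta(Y_j\mid X_0,Y_{0:j-1})}=\frac{dQ_j}{dQ_{j-1}}. \tag{2}
$$

Under the *model law*, $\theta$ is drawn from the prior, $(X,Y)$ is drawn from the model, and the conditional filter is run with the true states as reference. Expectations and mutual informations refer to this law unless stated otherwise. The *inner particle error* is

$$
\Delta_j=E\log\omega_j=E\,\mathrm{KL}(Q_j\,\|\,Q_{j-1})\ \ge 0. \tag{3}
$$

The squared Hellinger distance $\int(\sqrt{dQ_j}-\sqrt{dQ_{j-1}})^2$ is symmetric and bounded by the relative entropy. Hence $\Delta_j$ controls $\omega_j$ in an addition and $1/\omega_j$ in a removal.

## 3 Double block sampling with reusable clouds

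Choose $K\ge0$ and $r\ge1$ with $2K+r<L$. Put $k=K+r$, $s'=s+k$ and $t'=t-K$. The following steps are applied to each weighted particle $(\theta,\alpha_{s:t})$.

**(A1) Double block sampler for $r$ shifts**

**Step 1.** Build $K$ layers of the forward conditional filter, with reference $\alpha_{t'+1:t}$.

**Step 2.** Build $k$ layers of the backward conditional filter, with reference $\alpha_{s'-1},\dots,\alpha_s$.

**Step 3.** For $i=1,\dots,r$:

- **3a.** Add one ordinary layer to the forward cloud, using $y_{t+i}$. When $i=1$, one particle takes the reference as its parent.
- **3b.** The weight for the window $(s+i):(t+i)$ is the initial weight times
$$
\hat w_i=\prod_{l=1}^i\frac{\hat p^+_{K+l}}{\hat p^-_{k+1-l}}. \tag{4}
$$
- **3c.** When a path is required, keep $\alpha_{s':t'}$ and attach ancestral lines drawn with probabilities $V^-_{k-i}$ and $V^+_{K+i}$.

*Remark 1.* For $r=1$ this is Steps 1a and 2a of Awaya and Omori, without their optional smoother, which does not change the weights. Repeating those steps $r$ times costs $O(M(K+1)r)$ operations. In (A1) all $r$ weights cost $O(M(K+r))$.

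## 4 Theoretical justification

### 4.1 The artificial target density

For $0\le a,a'\le k$, define a distribution of $\theta$, $\alpha_{s':t'}$ and two clouds with $k$ layers by

$$
\Pi_{a,a'}=\frac{p(\theta)\,p_\theta(\alpha_{s':t'},y_{s':t'})\;\hat Z_a^-\hat Z_{a'}^+\;P^-P^+}{p(y_{s'-a:t'+a'})}. \tag{5}
$$

**Proposition 4.1.** *Fix data with finite marginal likelihoods, and let the input of (A1) be drawn from $\pi(\cdot\mid y_{s:t})$. Then (A1) generates $\Pi_{k,K}$, and*

$$
w_i:=\hat w_i\,\frac{p(y_{s:t})}{p(y_{s+i:t+i})}=\frac{d\Pi_{k-i,K+i}}{d\Pi_{k,K}},\qquad 1\le i\le r.
$$

*Under $\Pi_{k-i,K+i}$, the output of Step 3c has law $\pi(\cdot\mid y_{s+i:t+i})$. In particular, $\hat w_i$ is unbiased for $p(y_{s+i:t+i})/p(y_{s:t})$.*

*Proof.* See Appendix A.1.

By linearity, (A1) also maps properly weighted inputs to properly weighted outputs.

### 4.2 Properties of the incremental weights

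For $n\ge1$, define

$$
A_n=I(Y_n;X_n\mid\theta,X_0,Y_{0:n-1}),\qquad
\iota_n=I(Y_n;X_0\mid\theta,Y_{0:n-1}),\qquad J=\sum_{n\ge1}\iota_n. \tag{6}
$$

Appendix A.2 shows that $A_n$ is nondecreasing and $\iota_n$ is nonincreasing. Let $A=\lim_nA_n$. The chain rule gives $A\le I(Y_0;X_0\mid\theta)$ and $J=I(Y_{1:\infty};X_0\mid\theta,Y_0)$. Thus $A$ is finite whenever one observation carries finite information about its state, whatever the dynamics.

An *envelope* consists of a constant $C\ge1$ and, for each $j\ge1$, a probability law for $(Y_j,Y_{j+1},\dots)$ with densities $\lambda_j(Y_{j:l})$. This law may depend on $(\theta,X_0,Y_{0:j-1})$. For $j\le n\le\infty$, put

$$
R_{j,n}=\max\Big\{1,\ \sup_{j\le l\le n}\frac{b_j\,p_\theta(Y_{j:l}\mid X_j)}{C\lambda_j(Y_{j:l})}\Big\}, \tag{7}
$$

where $l$ runs over integers, and define

$$
c_M=\inf_{\text{envelopes}}\Big\{\log\Big(1+\frac{C-1}{M}\Big)+\sup_jE\log R_{j,\infty}\Big\}. \tag{8}
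$$

Envelopes enter only the analysis, and the sampler does not use them.

Let $\mathcal C_i$ consist of $\theta$, $X_0$, $Y_{0:i}$ and the first $i$ layers of the cloud, without the position of the reference. For $0\le i<j$, let

$$
d_{i,j}=E\log\frac{\hat p_j}{p(Y_j\mid\mathcal C_i,Y_{i+1:j-1})}. \tag{9}
$$

This is the error accumulated since layer $i$, and $d_{0,j}=\Delta_j$. The next lemma can be applied from any layer, which makes the later bounds uniform in $K$.

**Lemma 4.1.** *Each $d_{i,j}$ is nonnegative. For every envelope and all $0\le i<n$,*

$$
\sum_{j=i+1}^nd_{i,j}\le(n-i)\log\Big(1+\frac{C-1}{M}\Big)+\sum_{j=i+1}^nE\log R_{j,n}. \tag{10}
$$

*Proof.* See Appendices A.2 and A.3.

**Theorem 4.1.** *Consider either direction, under the model law of Section 2.*

*(i) If $A<\infty$ and $E\log^+b_1<\infty$, then $\displaystyle\lim_{M\to\infty}\sup_{j\ge1}\Delta_j=0$.*

*(ii) If $A=\infty$ and the prior proposal is used, then $\sup_{j\ge1}\Delta_j=\infty$ for every $M$.*

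*Proof.* See Appendix A.4.

The condition on $b_1$ holds for the prior proposal. It also holds for the fully adapted proposal, for which $Eb_1=1$.

**Theorem 4.2.** *Consider either direction, under the model law of Section 2. For all $M$ and $n\ge1$,*

$$
\frac1n\sum_{j=1}^n\Delta_j\le c_M. \tag{11}
$$

*For all $K\ge0$ and $n\ge r\ge1$,*

$$
\sum_{j=K+1}^{K+r}\Delta_j\le\sum_{l=n-r+1}^n\iota_l+nc_M. \tag{12}
$$

*Consequently, if $J$ and $c_M$ are finite,*

$$
\sup_{K\ge0}\ \sum_{j=K+1}^{K+r}\Delta_j\le rc_M+2\sqrt{rJc_M}. \tag{13}
$$

*Proof.* See Appendix A.5.

*Remark 2.* Suppose that $b\equiv1$ and $G(y\mid x)\le B\,G(y\mid x')$ for all $y,x,x'$ and $\theta$. Then $1/B\le\omega_j\le B$, and $\omega\log\omega-\omega+1\ge(\omega-1)^2/(2B)$ on this interval. Hence $E\,\mathrm{Var}_{Q_{j-1}}(\omega_j)\le2B\Delta_j$ and $E\,\mathrm{Var}_{Q_j}(1/\omega_j)\le2B^2\Delta_j$. In this case the theorems also bound the relative variances due to the inner particles, with no condition on the transition.

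### 4.3 The weight accumulated over $r$ shifts

The information about $\theta$ in $r$ further observations is

$$
\Theta^+=I(\theta;y_{t+1:t+r}\mid y_{s:t}),\qquad \Theta^-=I(\theta;y_{s-r:s-1}\mid y_{s:t}).
$$

These are the relative entropies incurred when $\theta$ is reweighted with the exact likelihood. By data processing, no reweighting that leaves $\theta$ fixed can avoid them.

**Theorem 4.3.** *Let the data be generated by the model, with $\theta$ drawn from the prior, and let the input of (A1) be a posterior draw. For $1\le i\le r$,*

$$
E(\sqrt{w_i}-1)^2\le\big(\sqrt{D^+}+\sqrt{D^-}\big)^2,\qquad
D^\pm=\Theta^\pm+\sum_{j=K+1}^{K+r}(\iota_j^\pm+\Delta_j^\pm).
$$

*If $J^\pm$ and $c_M^\pm$ are finite, then*

$$
D^\pm\le\Theta^\pm+\frac{rJ^\pm}{K+r}+rc_M^\pm+2\sqrt{rJ^\pm c_M^\pm}. \tag{14}
$$

*Proof.* See Appendix A.6.

The weights therefore stay close to one as long as $\Theta^\pm$, $r/K$ and $rc_M^\pm$ are small. Taking $K$ to be a fixed large multiple of $r$ keeps the cost at $O(M)$ per shift.

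### 4.4 Data that do not follow the model

Rolling windows are used because the model may fail. Under a stronger envelope condition, the price of failure is additive. We state the forward case, and the backward case is symmetric.

**Proposition 4.2.** *Let $b\equiv1$, and suppose that an envelope satisfies $p_\theta(Y_{j:l}\mid x)\le C\lambda_j(Y_{j:l})$ for all values of the arguments. Let the data have any density $p^*$ for which*

$$
\kappa=E^*\log\frac{p^*(y_{t'+1:t+r}\mid y_{s:t'})}{p(y_{t'+1:t+r}\mid y_{s:t'})}<\infty,
$$

*and draw $(\theta,X_0)$ from the model's posterior given $y_{s:t+r}$. Then*

$$
E^*\,\mathrm{KL}(Q_{K+r}\,\|\,Q_K)\le(K+r)\log\Big(1+\frac{C-1}{M}\Big)+2\kappa.
$$

*Proof.* See Appendix A.7.

When $p^*=p$, the left side equals $\sum_{j=K+1}^{K+r}\Delta_j$. Unlike (13), this bound is not uniform in $K$.

## 5 Illustrative examples

The prior proposal is used throughout this section. Proofs are in Appendix A.8.

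### 5.1 Markov switching model

**Proposition 5.1.** *Suppose that $\alpha_j$ takes $S\ge2$ values and there is no leverage.*

*(i) For all transition matrices, positive measurement densities and priors,*
$$
J^\pm\le\log S,\qquad c_M^\pm\le\log\Big(1+\frac{S-1}{M}\Big).
$$

*(ii) Let $\theta$ be known and the states be independent and uniform. Let $y_j$ equal $\alpha_j$ with probability $1-\varepsilon$ and be uniform otherwise, where $0<\varepsilon<1$. Put $\tau^2=(1-\varepsilon)^2(S-1)$. Then, as $M\to\infty$, uniformly in $j$, $K$ and $r$,*
$$
\Delta_j=(1+o(1))\frac{\tau^2}{2M},\qquad E\sqrt{w_r}=\exp\Big\{-(1+o(1))\frac{r\tau^2}{4M}\Big\}.
$$

Part (i) includes reducible, periodic and arbitrarily persistent chains. Part (ii) shows that the constant in (11) cannot be improved by more than a factor of two. It also shows that the weights can degenerate when $r/M\to\infty$, so the range $r=o(M)$ given by (14) cannot be enlarged.

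### 5.2 Linear Gaussian state space model

The first example of Awaya and Omori is

$$
y_j=\alpha_j+\epsilon_j,\qquad\alpha_{j+1}=\mu+\tfrac14(\alpha_j-\mu)+\eta_j,
$$

with independent errors $\epsilon_j\sim N(0,\sigma^2)$ and $\eta_j\sim N(0,2\sigma^2)$.

**Proposition 5.2.** *For every prior on $(\mu,\sigma^2)$, in both directions,*

$$
J\le\tfrac12\log\tfrac{33}{32},\qquad \iota_n\le\tfrac12\,16^{-n},\qquad
c_M=O\Big(\frac{\sqrt{\log M}}{M}\Big),\qquad\sup_j\Delta_j=O\Big(\frac{(\log M)^{3/2}}{M}\Big).
$$

The rapid decay of $\iota_n$ agrees with their numerical finding that little is gained beyond $K=2$.

### 5.3 Realized stochastic volatility model with leverage

Their second example is the model of Takahashi et al. (2009),

$$
y_{1,j}=e^{\alpha_j/2}\epsilon_j,\qquad y_{2,j}=\alpha_j+\xi+u_j,\qquad\alpha_{j+1}=\mu+\phi(\alpha_j-\mu)+\eta_j.
$$

The errors are centered Gaussian with variances $1$, $\sigma_u^2$ and $\sigma_\eta^2$. The only dependence among them is $\mathrm{Corr}(\epsilon_j,\eta_j)=\rho$.

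**Proposition 5.3.** *Suppose that the prior is supported on $\sigma_\eta,\sigma_u\in[1/B,B]$ and $|\rho|\le\rho_0<1$, with $\mu,\xi\in\mathbb R$ and $\phi\in(-1,1)$ unrestricted. Then*

$$
J^\pm\le\tfrac12E\log\frac{\sigma_\eta^2+\sigma_u^2}{\sigma_\eta^2(1-\rho^2)},\qquad
c_M^+=O\Big(\frac{\sqrt{\log M}}{M}\Big),\qquad c_M^-=O\Big(\frac{(\log M)^{3/2}}{M}\Big),
$$

*with constants that depend only on $B$ and $\rho_0$.*

Thus the inner particle error over $r=o(M/(\log M)^{3/2})$ shifts tends to zero, uniformly in the block length and in the distance of $\phi$ from a unit root.

## 6 Conclusion

For a correctly specified stationary model, the accuracy of the double block weights can be guaranteed by information quantities alone. With the prior proposal, convergence uniformly in the block length is equivalent to $A<\infty$. The same clouds remain valid for many shifts, with the error bound (14).

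The bounds are averages over the data and do not cover every individual record. They concern the weights between refreshments, and say nothing about the mixing of the MCMC step that refreshes $\theta$. For one prescribed block length the general rate is $\sqrt{c_M}$, and we do not know whether it is sharp.

## A Proofs

A likelihood ratio $W$, evaluated under the law in its numerator, satisfies $E(1/W)\le1$. Its logarithm therefore has an integrable negative part, and the expected logarithms below may be added in $[0,\infty]$.

### A.1 Proof of Proposition 4.1

By the Markov property, the posterior of $(\theta,\alpha_{s':t'})$ given $y_{s'-a:t'+a'}$ is

$$
\frac{p(\theta)\,p_\theta(\alpha_{s':t'},y_{s':t'})\,Z_a^-Z_{a'}^+}{p(y_{s'-a:t'+a'})}.
$$

Given these variables, the two outer blocks are independent and have the reference laws in Lemma 2.1. Multiplying the display by $Q_a^-Q_{a'}^+$ gives (5). Lemma 2.1 now shows that, under $\Pi_{a,a'}$, lines drawn with $V_a^-$ and $V_{a'}^+$ complete $(\theta,\alpha_{s':t'})$ to a posterior draw.

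The same lemma shows that (A1) generates $\Pi_{k,K}$. The exceptional parent in Step 3a changes nothing, because it has probabilities $V_K^+$ given the first $K$ layers and is independent of the other parents. All $\hat p_j$ are positive, so the ratio of the densities (5) is $w_i$. Its mean is one. ∎

### A.2 Preliminary identities

If $Y$ and $U$ are independent given $(X,D)$, the chain rule gives

$$
I(Y;X\mid D)=I(Y;U\mid D)+I(Y;X\mid U,D). \tag{15}
$$

Two applications, followed by stationarity, give

$$
\iota_{n+1}\le I(Y_{n+1};X_1\mid\theta,Y_{0:n})\le I(Y_{n+1};X_1\mid\theta,Y_{1:n})=\iota_n.
$$

For $0\le i<j$, put $e_{i,j}=I(Y_j;X_i\mid\theta,X_0,Y_{0:j-1})$, so that $e_{0,j}=0$. For $i\ge1$,

$$
e_{i,j}\le\iota_{j-i},\qquad A_j=e_{i,j}+A_{j-i}. \tag{16}
$$

The first relation is (15) with $X=X_i$, $U=(X_0,Y_{0:i-1})$ and $D=(\theta,Y_{i:j-1})$. The second is (15) with $X=X_j$, $U=X_i$ and $D=(\theta,X_0,Y_{0:j-1})$. In particular, $A_n$ is nondecreasing.

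Under the model law, the first $i$ layers are independent of $(X_{>i},Y_{>i})$ given $(\theta,X_i,Y_i)$. By Lemma 2.1, the reference index has probabilities $V_i^{1:M}$ given $\mathcal C_i$. Therefore

$$
p(Y_{i+1:n}\mid\mathcal C_i)=\sum_mV_i^m\,p_\theta(Y_{i+1:n}\mid X_i^m,Y_i). \tag{17}
$$

Again by Lemma 2.1, $Y_{1:n}$ and the first $n$ layers have joint density $\hat Z_n$ relative to $dY_{1:n}\,P$, given $\mathcal C_0$. Hence, given $(\mathcal C_i,Y_{i+1:n})$, the layers $i+1,\dots,n$ have density

$$
\frac{\hat Z_n/\hat Z_i}{p(Y_{i+1:n}\mid\mathcal C_i)}
$$

relative to the ordinary filter continued from layer $i$. The ratio in (9) is this probability density for $n=j$ divided by the one for $n=j-1$. Thus $d_{i,j}$ is an expected relative entropy, and $d_{i,j}\ge0$.

Finally, insert the denominator of (9) into (2) and apply (15) with $X=X_i$ and $U=\mathcal C_i$. This gives

$$
\Delta_j=d_{i,j}+I(Y_j;\mathcal C_i\mid\theta,X_0,Y_{0:j-1})\le d_{i,j}+e_{i,j}. \tag{18}
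$$

### A.3 Proof of Lemma 4.1

Let $\mathcal H$ consist of $\mathcal C_i$, the whole true path and all the data. For $i\le j\le l\le n$, define

$$
S_j^l=\frac{\hat Z_j}{\hat Z_i}\sum_mV_j^m\,p_\theta(Y_{j+1:l}\mid X_j^m,Y_j),
$$

where an empty likelihood equals one. Then $S_j^j=\hat Z_j/\hat Z_i$, and $S_i^l=p(Y_{i+1:l}\mid\mathcal C_i)$ by (17). For $j>i$,

$$
S_j^l=S_{j-1}^{j-1}\cdot\frac1M\sum_mb_j^m\,p_\theta(Y_{j:l}\mid X_j^m).
$$

Condition on $\mathcal H$ and the first $j-1$ layers. The reference contributes $b_jp_\theta(Y_{j:l}\mid X_j)$ to the sum. Each of the other $M-1$ terms has mean $S_{j-1}^l/S_{j-1}^{j-1}$. By (7),

$$
E[S_j^l\mid\mathcal H]\le\Big(1-\frac1M\Big)E[S_{j-1}^l\mid\mathcal H]+\frac{CR_{j,n}}{M}\,\lambda_j(Y_{j:l})\,E[S_{j-1}^{j-1}\mid\mathcal H]. \tag{19}
$$

Put $\beta=1+(C-1)/M$ and $\delta=C/(M\beta)$, so that $1-\delta=(1-1/M)/\beta$. Define

$$
\nu_i^l=p(Y_{i+1:l}\mid\mathcal C_i),\qquad
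\nu_j^l=(1-\delta)\,\nu_{j-1}^l+\delta\,\nu_{j-1}^{j-1}\lambda_j(Y_{j:l}).
$$

By induction, each $\nu_j^l$ is a probability density in $Y_{i+1:l}$ given $\mathcal C_i$. Since $R_{j,n}\ge1$, induction in (19) gives

$$
E[S_j^l\mid\mathcal H]\le\beta^{j-i}\,\nu_j^l\prod_{h=i+1}^jR_{h,n}. \tag{20}
$$

This inequality holds for each fixed path and data record.

We may assume that the right side of (10) is finite. Under the model law, (20) yields

$$
E\,\frac{\hat Z_n/\hat Z_i}{\beta^{n-i}\,p(Y_{i+1:n}\mid\mathcal C_i)\prod_{h=i+1}^nR_{h,n}}
\le E\,\frac{\nu_n^n}{p(Y_{i+1:n}\mid\mathcal C_i)}\le1.
$$

By Jensen's inequality, the logarithm of the fraction on the left has mean at most zero. Since

$$
E\log\frac{\hat Z_n/\hat Z_i}{p(Y_{i+1:n}\mid\mathcal C_i)}=\sum_{j=i+1}^nd_{i,j},
$$

we obtain (10). ∎

### A.4 Proof of Theorem 4.1

Let $\Gamma_n=G(Y_n\mid X_n)/p_\theta(Y_n\mid X_0,Y_{0:n-1})$, so that $E\log\Gamma_n=A_n$.

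*(ii)* When $b\equiv1$, the reference particle alone gives $\hat p_j\ge G(Y_j\mid X_j)/M$. Hence $\Delta_j\ge A_j-\log M$.

*(i)* We first show that $\{\log^+\Gamma_n\}$ is uniformly integrable. Each member is integrable. Fix $n_0$ and put $\varepsilon=A-A_{n_0}$. For $n>n_0$, write $\Gamma_n=\Gamma'W$, where

$$
W=\frac{p_\theta(Y_n\mid X_{n-n_0},Y_{n-n_0:n-1})}{p_\theta(Y_n\mid X_0,Y_{0:n-1})}.
$$

The factor $\Gamma'$ has the law of $\Gamma_{n_0}$. The factor $W$ is a likelihood ratio with $E\log W=A_n-A_{n_0}\le\varepsilon$. Pinsker's inequality gives

$$
E\log^-W\le E(1/W-1)^+\le\sqrt{\varepsilon/2},
$$

so $E\log^+W\le\varepsilon+\sqrt{\varepsilon/2}$. Thus $\log^+\Gamma_n$ is bounded by a variable with a fixed integrable law plus one with small mean. Since $\varepsilon\to0$ as $n_0\to\infty$, uniform integrability follows.

Fix $m\ge1$ and take the envelope $\lambda_h=p_\theta(\cdot\mid X_0,Y_{0:h-1})$, with any $C\ge1$. Then

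$$
\frac{p_\theta(Y_{h:l}\mid X_h)}{\lambda_h(Y_{h:l})}=\prod_{n=h}^lU_{h,n}\Gamma_n,\qquad
U_{h,n}=\frac{p_\theta(Y_n\mid X_h,Y_{h:n-1})}{G(Y_n\mid X_n)},
$$

and $EU_{h,n}\le1$. The variables

$$
\Xi_h=\log^+b_h+\sum_{n=h}^{h+m-1}\big(\log^+U_{h,n}+\log^+\Gamma_n\big),\qquad h\ge1,
$$

are therefore uniformly integrable. Moreover, $\log R_{h,j}\le(\Xi_h-\log C)^+$ whenever $j-h<m$.

Given $j$, take $i=\max(j-m,0)$. By (16), $e_{i,j}\le A-A_m$. By (18) and Lemma 4.1,

$$
\sup_j\Delta_j\le A-A_m+m\log\Big(1+\frac{C-1}{M}\Big)+m\sup_hE(\Xi_h-\log C)^+.
$$

Let $M\to\infty$, then $C\to\infty$, and then $m\to\infty$. ∎

### A.5 Proof of Theorem 4.2

Taking the infimum over envelopes in (10) gives $\sum_{j=i+1}^nd_{i,j}\le(n-i)c_M$. The case $i=0$ is (11).

For (12), take $i=\max(K+r-n,0)$, which is at most $K$. The terms $d_{i,j}$ are nonnegative, so

$$
\sum_{j=K+1}^{K+r}d_{i,j}\le\sum_{j=i+1}^{K+r}d_{i,j}\le nc_M.
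$$

If $i=0$, the terms $e_{i,j}$ vanish. Otherwise (16) bounds their sum by $\sum_{l=n-r+1}^n\iota_l$. Summing (18) proves (12).

Because $\iota_l$ is nonincreasing,

$$
\sum_{l=n-r+1}^n\iota_l\le\frac{rJ}{n}. \tag{21}
$$

Choose $n=r+\lfloor\sqrt{rJ/c_M}\rfloor$, or let $n\to\infty$ if $c_M=0$. This gives (13). ∎

### A.6 Proof of Theorem 4.3

Write $H^2(\Pi,\Pi')=\int(\sqrt{d\Pi}-\sqrt{d\Pi'})^2$. By Proposition 4.1,

$$
E(\sqrt{w_i}-1)^2=E\,H^2(\Pi_{k,K},\Pi_{k-i,K+i}).
$$

We compare both distributions with $\Pi_{k,K+i}$. When the data are averaged over the model, $\Pi_{k,K+i}$ is the model law for the first $K+i$ forward layers and the $k$ backward layers. Therefore

$$
\begin{aligned}
E\,\mathrm{KL}(\Pi_{k,K+i}\,\|\,\Pi_{k,K})
&=E\log\frac{\prod_{j=K+1}^{K+i}\hat p_j^+}{p(y_{t+1:t+i}\mid y_{s:t})}\\
&=\sum_{j=K+1}^{K+i}\Big\{\Delta_j^++I(Y_j;X_0\mid\theta,y_{s:t'+j-1})\Big\}+I(\theta;y_{t+1:t+i}\mid y_{s:t}).
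\end{aligned}
$$

By (15) with $U=y_{s:t'-1}$, the information inside the braces is at most $\iota_j^+$. The whole expression is thus at most $D^+$.

The same calculation for the backward layers $k-i+1,\dots,k$ gives

$$
E\,\mathrm{KL}(\Pi_{k,K+i}\,\|\,\Pi_{k-i,K+i})\le\sum_{j=k-i+1}^k(\Delta_j^-+\iota_j^-)+I(\theta;y_{s:s+i-1}\mid y_{s+i:t+i})\le D^-,
$$

where the last step uses stationarity. Now apply $H^2\le\mathrm{KL}$, the triangle inequality for $H$, and Minkowski's inequality over the data. The bound (14) follows from (13) and from (21) with $n=K+r$. ∎

### A.7 Proof of Proposition 4.2

We have $dQ_k/dQ_K=(\hat Z_k/Z_k)(Z_K/\hat Z_K)$. Fix $(\theta,X_0)$ and the data. By (20) with $i=0$ and $R_{h,k}=1$, and by (17),

$$
E_{Q_k}\frac{\hat Z_k}{Z_k}\le\beta^k\frac{\nu}{Z_k},\qquad
E_{Q_k}\frac{Z_K}{\hat Z_K}=\frac{\nu'}{Z_k},
$$

where $\nu=\nu_k^k$ and $\nu'=Z_K\,E_P\,p(Y_{K+1:k}\mid\mathcal C_K)$. Both are probability densities in $Y_{1:k}$.

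The posterior of $(\theta,X_0)$ given $y_{s:t+r}$ equals its posterior given $y_{s:t'}$ multiplied by $Z_k/p(Y_{1:k}\mid y_{s:t'})$. Averaging over it turns $\nu/Z_k$ and $\nu'/Z_k$ into ratios of the form $\bar\nu/p(Y_{1:k}\mid y_{s:t'})$, where $\bar\nu$ is a probability density in $Y_{1:k}$ given $y_{s:t'}$. For any such density, $E^*\log(\bar\nu/p)\le E^*\log(p^*/p)=\kappa$. Apply Jensen's inequality to each of the two factors and add the results. ∎

### A.8 Proofs for Section 5

**Proposition 5.1.** Without leverage, $p_\theta(Y_{j:l}\mid X_j)$ depends on a single $S$-valued state in either direction. Let $\lambda_j$ be the uniform mixture of these $S$ laws, and take $C=S$. Then $R_{j,\infty}=1$. Also, $J$ is at most the entropy of that state. This proves (i).

In (ii), the $\omega_j$ are independent under $P$. Each is an average of $M$ independent variables in $[\varepsilon,S]$ with mean one and variance $\tau^2$. Taylor expansion gives

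$$
E_P\,\omega\log\omega=\frac{\tau^2}{2M}+O(M^{-3/2}),\qquad E_P\sqrt\omega=1-\frac{\tau^2}{8M}+O(M^{-3/2}).
$$

The first expression is $\Delta_j$. Under $\Pi_{k,K}$, the weight $w_r$ is a product of $2r$ independent factors. The square root of a forward factor has mean $E_P\sqrt\omega$, and that of a backward factor has mean $E_P(\omega\cdot\omega^{-1/2})=E_P\sqrt\omega$. ∎

The Gaussian examples use the following construction.

**Lemma A.1.** *Let $b\equiv1$. Suppose that a variable $T_j$ has density $W(\cdot\mid x)$ given $X_j=x$, and that $(Y_j,Y_{j+1},\dots)$ is generated from $T_j$ by a kernel not involving $X_j$. Divide the state space into cells $B_h$, $h\in\mathbb Z^d$, which may depend on $(\theta,Y_{j-1})$. Let $H_j$ be the index of the cell containing $X_j$. If there are constants $c,\gamma>0$ and $a\ge0$ with*

$$
\int\sup_{x\in B_h}W(z\mid x)\,dz\le c(1+|h|)^a,\qquad Ee^{\gamma|H_j|^2}\le c,
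$$

*then $c_M=O\big((\log M)^{(d+a)/2}/M\big)$.*

*Proof.* Put $\Lambda=\sum_h\min(1,Me^{-\gamma|h|^2})\sup_{x\in B_h}W(\cdot\mid x)$. Its mass is bounded by a constant $C\ge1$ of order $(\log M)^{(d+a)/2}$. Let $\lambda_j$ be the image under the kernel of $\Lambda$, normalized to a probability. Since

$$
W(\cdot\mid X_j)\le\max\big(1,e^{\gamma|H_j|^2}/M\big)\,\Lambda,
$$

we have $E\log R_{j,\infty}\le E\log^+(e^{\gamma|H_j|^2}/M)\le c/M$. ∎

We also use an elementary fact. If the mean of a normal density with standard deviation $\sigma$ ranges over an interval of length $\ell$, then the pointwise supremum of these densities has integral

$$
1+\frac{\ell}{\sigma\sqrt{2\pi}}. \tag{22}
$$

**Proposition 5.2.** The model is reversible, so it suffices to treat the forward direction. After centering and scaling, we may take $\mu=0$ and $\sigma=1$. Lemma A.1 applies with $T_j=(y_j,\alpha_{j+1})$, unit intervals as cells, $d=1$ and $a=0$.

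The variances of $\alpha_1$ given $y_0$ and given $(\alpha_0,y_0)$ differ by at most $1/16$, and the latter equals $2$. Hence $J\le I(\alpha_1;\alpha_0\mid y_0)\le\frac12\log(33/32)$.

The Kalman variance recursion $x\mapsto2+x/\{16(1+x)\}$ has derivative at most $1/16$. The two predictive variances of $y_n$ therefore differ by at most $16^{-n}$, which gives $\iota_n\le16^{-n}/2$. Finally, use (12) with $r=1$ and $n=\lceil\log M\rceil$. ∎

**Proposition 5.3.** *Forward direction.* The variable

$$
\zeta=\alpha_j-\mu-\phi(y_{2,j-1}-\xi-\mu)=\eta_{j-1}-\phi u_{j-1}
$$

is centered normal with variance $\tau^2=\sigma_\eta^2+\phi^2\sigma_u^2\le2B^2$. Use unit intervals for $\zeta$ as cells. On each cell, $\alpha_j$ ranges over an interval $[x,x+1]$. Take $T_j=(y_{1,j},y_{2,j},\alpha_{j+1})$. Its density has three factors:

- The density of $y_{1,j}$ is at most $e^{1/2}$ times the $N(0,e^{x+1})$ density.
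- The mean of $y_{2,j}$ ranges over a unit interval.
- Given $y_{1,j}$, the state $\alpha_{j+1}$ is normal with variance $\sigma_\eta^2(1-\rho^2)$. Its mean ranges over an interval of length at most $1+\sigma_\eta|y_{1,j}|e^{-x/2}$.

Integrate the last two factors by (22), and then integrate over $y_{1,j}$. The result is bounded by a constant, so Lemma A.1 applies with $d=1$ and $a=0$.

*Backward direction.* Write the state as $(\alpha_n,\alpha_{n+1})$, so that the previously processed observation is $y_{n+1}$. Use unit squares for $(\zeta',\eta_n)$ as cells, where

$$
\zeta'=\alpha_n-\mu-\phi(y_{2,n+1}-\xi-\mu).
$$

By reversibility of the autoregression, $\zeta'$ is also centered normal with variance $\tau^2$. The exponential moment condition follows from the Cauchy–Schwarz inequality. On a cell, $\alpha_n\in[x,x+1]$ and $\eta_n\in[h_2,h_2+1]$.

Take $T=(y_n,\alpha_{n-1},y_{n-1})$. Given the state, $e^{-\alpha_n/2}y_{1,n}$ is $N(\rho\eta_n/\sigma_\eta,1-\rho^2)$. Let $\psi$ be the supremum of the normal densities with this variance and with means of absolute value at most $(|h_2|+1)/\sigma_\eta$. The function $\psi(z)$ is even and nonincreasing in $|z|$. The density of $y_{1,n}$ is therefore at most $e^{-x/2}\psi(y_{1,n}e^{-(x+1)/2})$, whose integral is $O(1+|h_2|)$ by (22).

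The remaining factors are the densities of $y_{2,n}$, of $\alpha_{n-1}$, and of $y_{n-1}$ given $\alpha_{n-1}$. They are normal, with variances that do not vary over the cell and means that move by a bounded number of standard deviations. By (22), each contributes a constant. Lemma A.1 applies with $d=2$ and $a=1$.

*The bounds on $J^\pm$.* A mutual information can only increase when the density in its denominator is replaced by another probability density. Let $n(\cdot\mid y_0)$ be the normal density with mean $\mu+\phi(y_{2,0}-\xi-\mu)$ and variance $\tau^2$. By data processing,

$$
J^+\le E\log\frac{f_\theta(\alpha_1\mid\alpha_0,y_0)}{n(\alpha_1\mid y_0)},\qquad
J^-\le E\log\frac{p_\theta(\alpha_{-1}\mid\alpha_0)\,g_\theta(y_{-1}\mid\alpha_{-1},\alpha_0)}{n(\alpha_{-1}\mid y_0)\,g_\theta(y_{-1}\mid\alpha_{-1})}.
$$

Both right sides equal $\frac12E\log\{\tau^2/(\sigma_\eta^2(1-\rho^2))\}$, and $\tau^2\le\sigma_\eta^2+\sigma_u^2$. ∎
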